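# Local algorithms in high dimension: risk bounds and minimax rates on sets of low covering dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A local algorithm balances the width of a vicinity against the capacity of the model fitted there. With $n$ inputs, a local polynomial of degree $p$ has on the order of $n^p$ coefficients. We ask how much of this cost is necessary.

We give one algorithm, with no tuning parameter, and bound its expected local risk in every ball. Inputs and outputs are assumed bounded, and smoothness is measured in Euclidean operator norms.

Let the regression have smoothness $s$, and let the inputs lie in a set of covering dimension $d\le n$. We determine the minimax risk jointly in the sample size $l$ and in $n$, up to constants depending on $s$ and $d$ (up to a squared logarithm for certain exceptional pairs). For $d>2$, the input dimension costs nothing when $s\le2$. For $d>2$, $s\ge2$ and $n\ge l^{d/(4+d)}$, the risk is of order $l^{-4/(4+d)}$, however large $s$ may be. The excess error in pattern recognition obeys the square roots of these rates.

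## 1 Introduction.

A learning algorithm can limit its generalization error in two ways. It can restrict the capacity of its models, or it can restrict the region where one model has to be valid. The theory of *local risk minimization* (Vapnik & Bottou, 93) treats these as parts of a single choice. It was motivated by character recognition, where the inputs have many coordinates, and where local linear models with weight decay proved effective (Bottou & Vapnik, 92).

With many coordinates, both controls are expensive. A narrow vicinity contains examples only if the data have few degrees of freedom. Even then, a linear model has about as many parameters as the input has coordinates, and this can far exceed the number of examples in the vicinity.

The usual calculation shows the difficulty. Suppose that the inputs lie in a subset of $R^n$ which can be covered by $\beta^{-d}$ balls of radius $\beta$, for every $\beta\le1$. Suppose that the regression has smoothness $s$, and fit a polynomial of degree $p=\lceil s\rceil-1$ in each ball. With $l$ examples, the risk bound has the form $\beta^{2s}+n^p\beta^{-d}/l$. The best width gives

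$$\left(\frac{n^p}{l}\right)^{2s/(2s+d)}. \tag{1}$$

For fixed $n$, the exponent is the classical optimal one (Stone, 82). But (1) does not say whether any method can do better than local averaging when $n$ is comparable to $l$.

We show that the count of coefficients gives the wrong answer. Assume bounded inputs and outputs, and measure derivatives in Euclidean operator norm. In the simplest case, $s<1+d/2$ and $n\ge d$, the minimax risk is of order

$$\min_t\left(\frac{n^{\kappa(t)/t}}{l}\right)^{2t/(2t+d)},\qquad \kappa(t)=\sum_{j\ge2}(t-j)_+ , \tag{2}$$

where $t$ ranges over $s$ and the positive integers below $s$. The constants depend only on $s$ and $d$. The table compares the factors by which the input dimension multiplies the sample size needed to exploit smoothness $t$.

| Smoothness $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Count of coefficients (1) | $1$ | $n$ | $n^2$ | $n^3$ | $n^4$ |
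| Minimax rate (2) | $1$ | $1$ | $n^{1/3}$ | $n^{3/4}$ | $n^{6/5}$ |

Three conclusions hold for every $d>2$.

1. The accuracy of local linear models is available at no cost in $n$.
2. When $n\ge l^{d/(4+d)}$, no algorithm obtains a better rate from smoothness beyond the second order.
3. When $n$ is of the order of $l$ or larger, the optimal rate cannot be reached from the outputs in a vicinity of the classical width $l^{-1/(4+d)}$. Our models combine vicinities of all widths.

These rates come from a bound on the local risk, which holds for every ball and every capacity, and which also covers $s\ge1+d/2$.

For $s\le1$, bounds that involve only the intrinsic dimension are well known (Kulkarni & Posner, 95; Kpotufe, 11). Local polynomials adapt to a smooth manifold (Bickel & Li, 07), and locally trained networks are studied in (Banerjee & Sarkar, 26). Under a covering assumption alone, the exponent in (1) is attained, up to logarithms, by deep networks and by Gaussian kernel machines (Nakada & Imaizumi, 20; Hamm & Steinwart, 21). Their constants depend on $n$. Polynomial factors in $n$ are obtained in (Jiao et al., 23), with smoothness measured through partial derivatives. We know of no earlier matching upper and lower bounds in $n$ for $s>1$. A special role of second derivatives was observed for a different problem, uniform approximation on a Hilbert ball, in (Nemirovskii & Semenov, 73). The tools we borrow are credited where they are used.

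Section 2 states the problem. Section 3 constructs the local models. Section 4 describes the algorithm and bounds its local risk. Section 5 gives the minimax rates. Section 6 draws the consequences for the choice of the vicinity. Three proofs are placed in appendices.

## 2 Global and Local Risk in High Dimension.

Let $(x_0,y_0),\ldots,(x_l,y_l)$, with $l\ge2$, be independent pairs in $R^n\times R$ with a common unknown distribution. We always assume that $|x_i|\le1$ in Euclidean norm and that $|y_i|\le1$. The distribution of the inputs is $P$, and the regression is $f(x)=E(y\mid x)$. All balls are closed.

An algorithm receives the pairs $1,\ldots,l$ and the test point $x_0$, and returns $\hat f(x_0)$. Its *global risk* is $E(\hat f(x_0)-f(x_0))^2$. Its *local risk* in a ball $B$ of positive probability is

$$R(B)=E\left[(\hat f(x_0)-f(x_0))^2\mid x_0\in B\right]. \tag{3}$$

This is the hard threshold local risk of (Vapnik & Bottou, 93), averaged over training sets, with the noise variance removed. It is evaluated on the answers that the algorithm gives at the points of $B$, rather than on one model fitted for the center.

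We write $s=p+\alpha$, where $p\ge0$ is an integer and $0<\alpha\le1$. The norm of a $j$-linear form $T$ is the maximum of $|T(u_1,\ldots,u_j)|$ over unit vectors.

**Definition 1.** Let $f$ be $p$ times continuously differentiable near a closed convex set $U$. We denote by $\|f\|_{s,U}$ the least $\Lambda$ such that, for all $x,x'\in U$,

$$\|\nabla^jf(x)\|\le\Lambda\quad(1\le j\le p),\qquad \|\nabla^pf(x)-\nabla^pf(x')\|\le\Lambda|x-x'|^\alpha .$$

This quantity does not change when the space is rotated or when irrelevant coordinates are added.

**Definition 2.** Let $A$ be a nonempty subset of the unit ball. For $t\ge1$, the *covering radius* $\rho(t)$ is the infimum of the $r$ such that $\lfloor t\rfloor$ balls of radius $r$ cover $A$. For $0<t<1$, we set $\rho(t)=1$.

**Definition 3.** Let $M\ge1$ be an integer. If $p=0$, the *approximation modulus* of $A$ is $\omega(M)=\rho(M)^s$. If $p\ge1$, put $a_j=1$ for $0\le j<p-1$, and $a_{p-1}=\alpha$. Then

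$$\eta(m)=\prod_{j=0}^{p-1}\rho(m/n^j)^{a_j},\qquad \omega(M)=\rho(M)\sum_{i=0}^{I}2^{-i/2}\,\eta(2^{-i}M), \tag{4}$$

where $I=\lceil\log_2\min(n,2M)\rceil$.

The functions $\rho$ and $\eta$ are nonincreasing and at most 1. For $1<s\le2$, the dimension $n$ enters (4) only by shortening the sum.

## 3 Theory of Local Approximation.

We construct linear models from the inputs alone. The symbol $C_s$ denotes constants that depend only on $s$.

**Theorem 1.** Let $Q\subset R^n$ be a finite set with positive probability weights $\mu$, and let $p\ge0$ and $M\ge1$ be integers. From these data one can construct at most $16M^2$ linear spaces of functions on $Q$, each of dimension at most $(p+2)M$, with the following property. Whenever $p<s\le p+1$, $Q\subset A\cap U$ and $\|f\|_{s,U}\le\Lambda$, one of the spaces contains a function $v$ such that

$$\|f-v\|_{L^2(\mu)}\le C_s\,\Lambda\,\omega(M). \tag{5}$$

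The proof has two steps. We first approximate the gradient by vector fields with few scalar basis functions. We then show that the $n$ components of such a field need not be paid for separately.

**Nets.** Enumerate $Q$ by always choosing a point farthest from those already chosen (Gonzalez, 85). Let $N(t)$ consist of the first $\lfloor t\rfloor$ points, or of all $Q$ if there are fewer. For $t\ge1$, let $c_t(x)$ be a point of $N(t)$ nearest to $x$. Then

$$|x-c_t(x)|\le2\rho(t),\qquad x\in Q. \tag{6}$$

Otherwise $A$ would contain $\lfloor t\rfloor+1$ points at mutual distances above $2\rho(t)$, contrary to Definition 2.

If $p=0$, the space of all functions of $c_M(x)$ satisfies (5). Assume now that $p\ge1$.

Give $\Omega=Q\times[0,1]$ the product of $\mu$ and Lebesgue measure. Put

$$u(x)=x-c_M(x),\qquad \xi(x,\tau)=c_M(x)+\tau u(x),\qquad \delta=2\rho(M).$$

For a vector field $G$ on $\Omega$, define

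$$(TG)(x)=\int_0^1\langle G(x,\tau),u(x)\rangle\,d\tau .$$

The operator $T$ has norm at most $\delta$ between the $L^2$ spaces, and

$$f(x)=f(c_M(x))+T(\nabla f\circ\xi)(x). \tag{7}$$

**First step.** We show that for each $0<m\le M$ there is a space $W_m\subset L^2(\Omega)$, independent of $f$, and a field $G_m\in W_m^n$, such that

$$\dim W_m\le pm,\qquad \sup_\Omega|\nabla f\circ\xi-G_m|\le4^p\Lambda\,\eta(m). \tag{8}$$

Moreover, $W_m=\{0\}$ when $m<1$.

As in Abel–Gontcharoff interpolation (Gontcharoff, 30), derivatives of different orders are taken at different points. Here the higher ones are taken on coarser nets.

Fix a unit vector $e$, and let $g=\langle\nabla f,e\rangle$. The derivatives of $g$ of orders $0,\ldots,p-1$ have norm at most $\Lambda$ on $U$, and the last one is $\alpha$-Hölder with constant $\Lambda$. Fix $x\in Q$, and put $t_j=m/n^j$ and $\rho_j=\rho(t_j)$.

We define polynomial maps $\Gamma_j$, with values in the $j$-linear forms, by descending induction. Set $\Gamma_p=0$, and set $\Gamma_j=0$ if $t_j<1$. In the remaining cases, put $z_j=c_{t_j}(x)$ and

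$$\Gamma_j(z)=\nabla^jg(z_j)+\int_0^1\Gamma_{j+1}\big(z_j+\tau(z-z_j)\big)[z-z_j,\ \cdot\ ]\,d\tau .$$

Let $U_j$ be the intersection of $U$ with the ball of center $x$ and radius $2\rho_j$. These convex sets increase with $j$, and $z_j\in U_j$ by (6). Let $\epsilon_j$ be the supremum of $\|\nabla^jg-\Gamma_j\|$ on $U_j$. There are three cases.

- If $t_j<1$, then $\epsilon_j\le\Lambda$, and $\rho_i=1$ for all $i\ge j$.
- If $t_j\ge1$ and $j=p-1$, then $\epsilon_j\le\Lambda(4\rho_j)^\alpha$.
- If $t_j\ge1$ and $j<p-1$, the fundamental theorem of calculus on the segment from $z_j$ to $z$ gives $\epsilon_j\le4\rho_j\epsilon_{j+1}$.

Hence $\epsilon_0\le4^p\Lambda\eta(m)$. Also $\xi(x,\tau)\in U_0$, because $\rho(M)\le\rho(m)$.

The function $(x,\tau)\mapsto\Gamma_0(\xi(x,\tau))$ is the image, under a fixed linear map, of the entries of $\nabla^jg(z)$ for $z\in N(t_j)$ and $0\le j<p$. There are at most $\sum_jt_jn^j=pm$ such entries. Let $W_m$ be the range of this map.

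The construction is linear in $e$, so it defines a field $G_m\in W_m^n$. Taking the supremum over $e$ at each point of $\Omega$ gives (8).

**Second step.** Let $W\subset L^2(\Omega)$ have an orthonormal basis $\phi_1,\ldots,\phi_k$, and let $e_1,\ldots,e_n$ be an orthonormal basis of $R^n$. The squared Hilbert–Schmidt norm of $T$ on $W^n$ is

$$\sum_{a=1}^k\sum_{j=1}^n\|T(\phi_ae_j)\|^2\le\sum_{a=1}^k\int_\Omega\phi_a^2\,|u|^2\le k\delta^2 . \tag{9}$$

The dimension $n$ has disappeared. For constant fields, (9) expresses the known gain of a square root when a net is combined with Hilbert space geometry (Makovoz, 96; Carl et al., 99). We apply it to the gradient at all scales together.

Put $m_i=2^{-i}M$ and $b_i=2^{-i/2}\eta(m_i)$. For $1\le i\le I$, let

$$Z_i=W_{m_{i-1}}+W_{m_i},\qquad \Delta_i=G_{m_{i-1}}-G_{m_i}\in Z_i^n .$$

By (8), $\dim Z_i\le3pm_i$ and $\|\Delta_i\|\le2\cdot4^p\Lambda\eta(m_i)$. Equality (7) becomes

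$$f=f\circ c_M+TG_{m_I}+\sum_{i=1}^IT\Delta_i+T(\nabla f\circ\xi-G_M). \tag{10}$$

The first term belongs to the space of functions of $c_M(x)$, which has dimension at most $M$. The second belongs to $T(W_{m_I}^n)$. This space has dimension at most $pM$, since either $nm_I\le M$ or $m_I<1$. The last term has norm at most $4^p\Lambda\delta b_0$. It remains to treat the sum, when $I\ge1$.

For each sequence $\theta=(\theta_1,\ldots,\theta_I)$ of positive integers with sum at most $2I$, define an operator on the Hilbert direct sum of the $Z_i^n$:

$$S_\theta(F_1,\ldots,F_I)=\sum_{i=1}^I(2^i\theta_i)^{1/2}\,TF_i .$$

By (9), its squared Hilbert–Schmidt norm is at most $6pIM\delta^2$. Its singular value number $M+1$ is therefore at most $\delta\sqrt{6pI}$.

Let $V_\theta$ be the sum of the two spaces above and of the span of the first $M$ left singular vectors of $S_\theta$ (all of them, if there are fewer). Then $\dim V_\theta\le(p+2)M$. The number of sequences $\theta$ is $\binom{2I}{I}\le4^I\le16M^2$.

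Let $b=b_1+\cdots+b_I$. If $b=0$, the sum in (10) vanishes. Otherwise choose $\theta_i=\max(1,\lceil Ib_i/b\rceil)$, which is an admissible sequence. The sum in (10) equals $S_\theta F$, with $F_i=(2^i\theta_i)^{-1/2}\Delta_i$, and

$$\|F\|^2\le4\cdot16^p\Lambda^2\sum_{i=1}^I\frac{b_i^2}{\theta_i}\le\frac{4\cdot16^p\Lambda^2b^2}{I}.$$

The distance from $S_\theta F$ to $V_\theta$ is thus at most $2\sqrt{6p}\,4^p\Lambda\delta b$. Since $\delta(b_0+b)=2\omega(M)$, this proves Theorem 1.

## 4 Bounds for the Local Risk.

We now turn these spaces into an algorithm. It uses the estimator of (Forster & Warmuth, 02) inside each vicinity, and the specialist weights of (Freund et al., 97) to combine overlapping vicinities. Such weights are used to control conditional risks in (Tosh & Hsu, 22).

**The structure.** Let $X$ be the unordered list $x_0,x_1,\ldots,x_l$, which includes the test point. Consider every ball with its center in $X$ and its radius equal to the distance from the center to a point of $X$. Apply Theorem 1 to the points of $X$ in this ball, with their empirical weights, for all $0\le p\le l$ and $1\le M\le l$.

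This gives a list $\mathcal E$ of pairs $e=(B_e,V_e)$, each consisting of a ball and a linear space, with $|\mathcal E|\le16(l+1)^6$. All ties are resolved by fixed Borel rules applied to the sorted list $X$.

**The local fits.** Let $h=\lfloor l/2\rfloor$. For $x\in X\cap B_e$, list the inputs $x_j\in B_e$ with $1\le j\le h$, and append $x$ with the index $*$. Let $H$ be the matrix of the orthogonal projection onto the vectors of values of $V_e$ on this list. Define $g_e(x)$ by clipping

$$(1-H_{**})\sum_{j\ne *}H_{*j}\,y_j \tag{11}$$

to the interval $[-1,1]$.

**The combination.** Start with weights $w_e=1/|\mathcal E|$. For $i=h+1,\ldots,l$, use the current weights to define

$$q_i(x)=\frac{\sum_{e:\,x\in B_e}w_e\,g_e(x)}{\sum_{e:\,x\in B_e}w_e},\qquad x\in X .$$

Then multiply the weight of each $e$ such that $x_i\in B_e$ by

$$\exp\left\{\frac{(y_i-q_i(x_i))^2-(y_i-g_e(x_i))^2}{8}\right\}.$$

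The answer $\hat f(x_0)$ is the average of the numbers $q_i(x_0)$.

Let $3B$ denote the ball with the same center as $B$ and three times its radius.

**Theorem 2.** Let the distribution satisfy $|x|\le1$ and $|y|\le1$. Let $B$ be any ball with $P(B)>0$, and let $s>0$ be such that a version of the regression has $\|f\|_{s,3B}<\infty$. Let $\omega$ be the approximation modulus of the part of the support of $P$ that lies in $3B$. The algorithm above satisfies

$$R(B)\le\frac{C_s}{P(B)}\,\min_{M\ge1}\left\{\|f\|_{s,3B}^2\,P(3B)\,\omega(M)^2+\frac{M+\ln l}{l}\right\}. \tag{12}$$

The proof is in Appendix 1.

The algorithm is not told $B$, $s$, the norm of $f$, or the covering radii. Neither the VC-dimension of the family of balls nor the number of coefficients of a polynomial appears in (12).

If balls $B_1,B_2,\ldots$ cover the support, the global risk is at most $\sum_kP(B_k)R(B_k)$. Inequality (12) therefore bounds the global risk for any assignment of widths, smoothness orders and capacities to the different regions.

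## 5 Minimax Rates in Regression Estimation and Pattern Recognition.

From now on, positive constants $c,C$ and the symbol $\asymp$ depend only on $s$ and $d$.

**Definition 4.** The class $\mathcal P(n,d,s)$ consists of the distributions such that $|x|\le1$, $|y|\le1$, $\|f\|_{s,R^n}\le1$, and the support of $P$ can be covered by at most $r^{-d}$ balls of radius $r$ for every $0<r\le1$.

Let $\mathcal R(l,n)$ be the minimax global risk over this class. For pattern recognition, keep the distributions with $y\in\{-1,1\}$, and let $\mathcal R_{\rm pr}(l,n)$ be the minimax excess of the probability of error over the Bayes error.

For $s\le1$, put $\omega_0(M)=M^{-s/d}$. For $s>1$, put

$$\eta_0(m)=\prod_{j=0}^{p-1}\min\left(1,\frac{n^j}{m}\right)^{a_j/d},\qquad \omega_0(M)=M^{-1/d}\max_{1\le K\le\min(n,M)}\frac{\eta_0(M/K)}{\sqrt K}, \tag{13}$$

where $K$ is real. In both cases, $M^{-s/d}\le\omega_0(M)\le1$. Define, with $M$ an integer,

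$$\Phi(l,n)=\min_{1\le M\le l}\left\{\omega_0(M)^2+\frac Ml\right\}. \tag{14}$$

We call the pair $(s,d)$ *exceptional* if $d=2(s-1)$, or if $d$ is an even integer smaller than $2(s-1)$.

Let us apply Theorem 2 to the unit ball. In the class $\mathcal P(n,d,s)$ we have $\rho(t)\le2^{1/d}\min(1,1/t)^{1/d}$. This gives $\omega\le C\omega_0$ for $s\le1$, and $\eta\le C\eta_0$ for $s>1$.

In the second case, the logarithm of $K^{-1/2}\eta_0(M/K)$ is a concave, piecewise linear function of $\ln K$. Its slopes are among the numbers

$$\frac jd-\frac12\quad(0\le j\le p-1),\qquad \frac{s-1}{d}-\frac12 . \tag{15}$$

Since $2^I\le4\min(n,M)$, each of the $I+1$ terms of $\omega(M)$ is at most $C\omega_0(M)$. If the pair is not exceptional, no slope vanishes. The numbers $2^{-i/2}\eta_0(2^{-i}M)$ then decrease geometrically away from their maximum, and $\omega(M)\le C\omega_0(M)$. For an exceptional pair, we lose at most the factor $I+1\le C\ln(2\min(n,l))$ when $M\le l$.

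Finally, $\Phi\ge cl^{-2s/(2s+d)}$, so the term $(\ln l)/l$ is at most $C\Phi$. For pattern recognition, the excess error of the sign of $\hat f$ is at most $E|\hat f(x_0)-f(x_0)|$, and hence at most the square root of the global risk. We have proved the upper bounds of the following theorem.

**Theorem 3.** Let $s>0$, $d>0$, $n\ge d$ and $l\ge2$. If $(s,d)$ is not exceptional, then

$$\mathcal R(l,n)\asymp\Phi(l,n),\qquad \mathcal R_{\rm pr}(l,n)\asymp\sqrt{\Phi(l,n)} . \tag{16}$$

If $(s,d)$ is exceptional, the lower bounds hold as stated, and the upper bounds hold with $\Phi$ multiplied by $\ln^2(2\min(n,l))$.

The upper bounds are attained by the algorithm of section 4. The lower bounds hold even when $P$ is known. For integer $d$, they hold even when the inputs must lie on the graph of a 1-Lipschitz map from $R^d$ to $R^{n-d}$.

The lower bounds are proved in Appendix 2. They make no claim about smooth manifolds with controlled charts, which form a smaller class. We have not determined the correct logarithmic factor for exceptional pairs.

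**Corollary 1.** If $s<1+d/2$ and $n\ge d$, then $\mathcal R(l,n)$ has the order (2).

To see this for $s>1$, note that all slopes (15) are negative, so the maximum in (13) is at $K=1$. The ratios $n^j/M$ are nondecreasing in $j$. Therefore

$$\omega_0(M)=\min_{t\in\{1,\ldots,p,s\}}\left(n^{\kappa(t)}M^{-t}\right)^{1/d}.$$

For $s\le1$, the same formula holds with $t=s$ alone. For each $t$, the two terms of (14) balance at $M=(l^dn^{2\kappa(t)})^{1/(2t+d)}$. The smallest of these values lies between 1 and $l$, and this gives (2).

**Corollary 2.** Suppose that $\min(s,2)\ne1+d/2$, and let

$$t=\min\left(s,\ 2,\ 1+\frac d2\right).$$

Then $\mathcal R(l,n)\le Cl^{-2t/(2t+d)}$ for every $n$. Moreover, $\mathcal R(l,n)\asymp l^{-2t/(2t+d)}$ when $n\ge\max(d,l^{d/(2t+d)})$.

Only $s>1$ needs an argument. Keep the first factor of $\eta$, whose exponent is $a_0=\min(s,2)-1\ne d/2$. The sum (4) is then bounded by a geometric sum:

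$$\omega(M)\le CM^{-1/d}\max(M^{-a_0/d},M^{-1/2})=CM^{-t/d}.$$

Theorem 2 gives the upper bound. For the lower bound, the choices $K=1$ and $K=M$ in (13) give $\omega_0(M)\ge M^{-t/d}$ when $M\le n$. When $M>n$, we have $M/l\ge l^{-2t/(2t+d)}$. Hence $\Phi\ge cl^{-2t/(2t+d)}$.

## 6 Local Structural Risk Minimization in High Dimension.

For $d>2$ and $s=2$, the optimal rate $l^{-4/(4+d)}$ is the one that the classical calculation assigns to linear models on vicinities of width $l^{-1/(4+d)}$. One might expect to reach it by keeping this width and regularizing the local model. The next theorem excludes this, whatever the local model.

We say that an algorithm has *range* $\beta$ if its answer at $x_0$ uses the output $y_i$ only when $|x_i-x_0|\le\beta$. It may use all the inputs.

**Theorem 4.** Let $s\ge1$, $d>0$, $n\ge\max(l,2\lceil d\rceil+2)$ and $l^{-1/(d+2)}\le\beta\le1$. For every algorithm of range $\beta$, there is a distribution in $\mathcal P(n,d,s)$, with a linear regression, on which the global risk is at least

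$$c\;l^{-\frac{d+2}{2d+2}}\;\beta^{-\frac{d^2}{2d+2}} . \tag{17}$$

The proof is in Appendix 3.

At the classical width, (17) equals $cl^{-(3d+4)/((d+1)(d+4))}$. This exceeds $l^{-4/(4+d)}$ by a power of $l$. For $d>2$, an algorithm that attains the latter rate in every dimension must have range at least $cl^{-(1-2/d)/(4+d)}$.

The reason is that a narrow vicinity contains too few examples to estimate a gradient with many components. Most of the gradient is shared with wider vicinities, where more examples are available. Decomposition (10) uses this fact, and suggests the following form of the induction principle.

**Principle.** Build each element of the structure as a sum of corrections, one for each width. Take derivatives of higher order on wider vicinities. Count as capacity only the leading directions in which these corrections change the values of the model at the observed inputs.

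## Appendix 1: Proof of Theorem 2.

We always have $P(B)R(B)\le4$. By enlarging $C_s$, we may thus assume $p\le l$ and consider a fixed $M\le l$.

**Choice of an element.** If $X$ meets $B$, take the lexicographically first point of $X\cap B$. Let $B'$ be the smallest ball with this center that contains $X\cap B$. Then $B'\subset3B$.

By Theorem 1, there is an element $e=(B',V_e)$ with $\dim V_e\le(p+2)M$ for which the least squares approximation $v\in V_e$ of $f$ satisfies

$$\sum_{i:\,x_i\in B'}(v(x_i)-f(x_i))^2\le C_s\|f\|_{s,3B}^2\,\omega(M)^2\;\#\{i:x_i\in3B\}. \tag{18}$$

Here $i$ runs from $0$ to $l$, and both $e$ and $v$ are functions of the unordered list $X$. Write $\chi_i$ for the indicator of $x_i\in B'$. If $X$ does not meet $B$, set all $\chi_i=0$. In both cases, $x_0\in B$ implies $\chi_0=1$.

**The combination.** For $|y|\le1$, the function $a\mapsto\exp\{-(y-a)^2/8\}$ is concave on $[-1,1]$. By Jensen's inequality, an update never increases the total weight. The final weight of $e$ is thus at most 1, which means that

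$$\sum_{i=h+1}^l\chi_i\left[(y_i-q_i(x_i))^2-(y_i-g_e(x_i))^2\right]\le8\ln|\mathcal E| .$$

For $i>h$, exchanging the pairs $0$ and $i$ leaves $X$, $e$ and the functions $g_e$, $q_i$ unchanged. In expectation, we may therefore evaluate term $i$ at the pair $0$. The convexity of the loss then gives

$$E\,\chi_0(y_0-\hat f(x_0))^2\le E\,\chi_0(y_0-g_e(x_0))^2+\frac{16\ln(16(l+1)^6)}{l}. \tag{19}$$

**The local fit.** We recall the argument of (Forster & Warmuth, 02). Let $J=\{0\le i\le h:\chi_i=1\}$, and let $H$ be the orthogonal projection onto the vectors of values of $V_e$ in $R^J$. Put $\zeta=y-Hy$, where $y=(y_i)_{i\in J}$, and

$$\hat y_i=(1-H_{ii})\sum_{j\ne i}H_{ij}y_j .$$

Direct substitution gives

$$y_i-\hat y_i=(1-H_{ii})\,\zeta_i+H_{ii}\,(2-H_{ii})\,y_i .$$

Since $0\le H_{ii}\le1$, convexity implies $(y_i-\hat y_i)^2\le\zeta_i^2+4H_{ii}$. The trace of $H$ is at most $\dim V_e$, so

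$$\sum_{i\in J}(y_i-\hat y_i)^2\le\sum_{i\in J}(y_i-v(x_i))^2+4(p+2)M .$$

The pairs $0,\ldots,h$ are exchangeable, and permuting them does not change $e$ or $v$. When $\chi_0=1$, the number $\hat y_0$ is (11), and clipping can only reduce its loss. Since $h+1\ge l/2$,

$$E\,\chi_0(y_0-g_e(x_0))^2\le E\,\chi_0(y_0-v(x_0))^2+\frac{8(p+2)M}{l}. \tag{20}$$

**Conclusion.** Given all the inputs and the training outputs, $y_0$ has mean $f(x_0)$. Combining (19) and (20), and subtracting $E\,\chi_0(y_0-f(x_0))^2$, we obtain

$$P(B)R(B)\le E\,\chi_0(v(x_0)-f(x_0))^2+C_s\frac{M+\ln l}{l}.$$

By exchangeability, the first term on the right is the expectation of the left side of (18), divided by $l+1$. It is at most $C_s\|f\|_{s,3B}^2\,\omega(M)^2P(3B)$. This proves (12).

## Appendix 2: Proof of the Lower Bounds in Theorem 3.

We build a finite set on which smooth functions realize many patterns of signs with a large amplitude. Put $D=\lceil d\rceil$.

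**The inputs.** Let $q$ be one of the integers $0$, $1$, $p$. Let $t_0\ge\cdots\ge t_q\ge t_{q+1}=1$ be real numbers such that $t_j/t_{j+1}\le n$ for $j<q$. If $q\ge1$, assume $n\ge2(D+q)$, and put $\nu=\lfloor(n-D)/q\rfloor\ge n/(2q)$.

Choose orthogonal coordinate subspaces $L,H_0,\ldots,H_{q-1}$ of $R^n$, with $\dim L=D$ and $\dim H_j=\nu$. Define

$$r_j=t_j^{-1/d},\qquad \lambda_j=(40D)^{j+1}r_j,$$

$$k_j=\min(\nu,\lfloor t_j/t_{j+1}\rfloor)\quad(j<q),\qquad k_q=\lfloor t_q\rfloor .$$

The points are indexed by $b=(b_0,\ldots,b_q)$, with $1\le b_j\le k_j$. Their number $N=k_0\cdots k_q$ satisfies $ct_0\le N\le t_0$. They are

$$x(b)=\sum_{j=0}^q\big(\lambda_jz_j(b_j)+r_ju_j(b)\big), \tag{21}$$

where the vectors are chosen as follows.

- The $z_j(1),\ldots,z_j(k_j)$ are distinct integer points of the cube $[0,k_j^{1/D}]^D\subset L$.
- The vector $u_q(b)$ is zero.
- For $1\le j<q$, $u_j(b)$ is vector number $b_j$ of an orthonormal basis of $H_j$.
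- If $q\ge1$, we choose for each $(b_1,\ldots,b_{q-1})$ an orthonormal frame of $k_0$ vectors in $H_0$, and $u_0(b)$ is vector number $b_0$ of this frame. The frames are specified below.

Since $k_j^{1/D}\le r_{j+1}/r_j$, term $j$ of (21) has norm at most $\lambda_{j+1}/20$. Also $\lambda_{j+1}\ge40\lambda_j$. Consequently, for $0\le j\le q+1$,

$$\Big|\sum_{i<j}\big(\lambda_iz_i(b_i)+r_iu_i(b)\big)\Big|\le\frac{\lambda_j}{10}. \tag{22}$$

Let $j$ be the largest index at which $b$ and $b'$ differ. By (22), the components of $x(b)$ and $x(b')$ in $L$ are at distance at least $4\lambda_j/5$. Their components orthogonal to $L$ are at distance at most $2r_j+\lambda_j/5\le\lambda_j/4$. The points are thus distinct, and they lie on the graph of a 1-Lipschitz map. By Kirszbraun's theorem, this map extends to all of $L$.

We next bound the covering numbers. Let $\lambda_j\le r<\lambda_{j+1}$, with $0\le j\le q$. There are at most $t_{j+1}$ values of $(b_{j+1},\ldots,b_q)$. For each value, the corresponding points lie within distance $r$ of a $D$-dimensional cube of side $\lambda_jk_j^{1/D}$. The number of balls of radius $2r$ needed to cover all the points is therefore at most

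$$Ct_{j+1}\big(1+k_j(\lambda_j/r)^D\big)\le C\big(t_{j+1}+t_j(\lambda_j/r)^d\big)\le Cr^{-d}.$$

For $r<\lambda_0$, we have $N\le t_0\le Cr^{-d}$. By (22), all the points have norm at most $\lambda_{q+1}/10\le C$. Hence, for a constant $0<\gamma\le1$, the points $\gamma x(b)$ satisfy the conditions of Definition 4. Let $P$ be uniform on these points.

**The multilinear forms.** A *cluster* is the set of points with a given $b_q$. A *pattern* $\sigma$ assigns a sign to each $(b_0,\ldots,b_{q-1})$. For $q\ge1$, define a form on $H_0\times\cdots\times H_{q-1}$ by

$$T_\sigma(v_0,\ldots,v_{q-1})=\frac1{\sqrt{k_0}}\sum_{b_0,\ldots,b_{q-1}}\sigma(b)\prod_{j=0}^{q-1}\langle v_j,u_j(b)\rangle .$$

By orthonormality,

$$T_\sigma(u_0(b),\ldots,u_{q-1}(b))=\frac{\sigma(b)}{\sqrt{k_0}} . \tag{23}$$

We claim that the frames can be chosen so that $\|T_\sigma\|\le C$ for at least $7/8$ of the patterns.

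Draw the frames independently from the rotation invariant distribution, and fix $\sigma$. The vectors $w=k_0^{-1/2}\sum_{b_0}\sigma(b)u_0(b)$, indexed by $(b_1,\ldots,b_{q-1})$, are independent and uniform on the unit sphere of $H_0$. For a unit vector $v_0$, each of them satisfies $E\exp(a\langle v_0,w\rangle)\le\exp(a^2/(2\nu))$ for all real $a$.

For fixed unit vectors $v_j$, the value of $T_\sigma$ is a linear combination of the variables $\langle v_0,w\rangle$. The squares of its coefficients sum to at most 1. Its absolute value therefore exceeds $a$ with probability at most $2e^{-\nu a^2/2}$.

Take a net of radius $1/(2q)$ on each of the $q$ unit spheres, with at most $(1+4q)^\nu$ points. By multilinearity, $\|T_\sigma\|$ is at most twice the maximum of $|T_\sigma|$ on the product of the nets. Thus

$$\Pr\{\|T_\sigma\|>2a\}\le2(1+4q)^{q\nu}e^{-\nu a^2/2}\le\frac18$$

for a constant $a$ depending only on $q$. Averaging over $\sigma$ proves the claim.

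Fix such frames, and call the patterns with $\|T_\sigma\|\le2a$ *good*. For $q=0$, a pattern is one sign, $T_\sigma$ is this constant, and both patterns are good.

**The regressions.** Let $q=0$ or $q=p$. Fix a smooth function $\varphi$ on $R$, equal to 1 on $(-\infty,1/100]$ and to 0 on $[1/25,\infty)$. Let $x^{(j)}$ be the projection of $x$ on $H_j$, and put

$$F_\sigma(x)=\varphi(|x|^2)\,T_\sigma(x^{(0)},\ldots,x^{(q-1)}).$$

On the unit ball, the derivatives of $|x|^2$ have operator norm at most 2, and those of the second factor have norm at most $C\|T_\sigma\|$. For a good pattern, the derivatives of $F_\sigma$ up to order $p+1$ are therefore bounded by a constant independent of $n$.

Give each cluster $k$ a good pattern $\sigma_k$, and define

$$F(x)=\lambda_q^s\sum_{k=1}^{k_q}F_{\sigma_k}\big(x/\lambda_q-z_q(k)\big).$$

The terms have disjoint supports, so $\|\nabla^jF\|\le C\lambda_q^{s-j}$ for $0\le j\le p+1$. In particular,

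$$\|\nabla^pF(x)-\nabla^pF(x')\|\le C\min\big(\lambda_q^\alpha,\lambda_q^{\alpha-1}|x-x'|\big)\le C|x-x'|^\alpha .$$

Since $\lambda_q\le C$, we have $\|F\|_{s,R^n}\le C$.

By (22), the cutoff equals 1 on its cluster. By (23), $F(x(b))$ has the prescribed sign. Its absolute value does not depend on $b$ or on the patterns, and is at least

$$\psi=\begin{cases}r_0^s&\text{if }q=0,\\[2pt] k_0^{-1/2}\,r_0\cdots r_{p-1}\,r_p^\alpha&\text{if }q=p\ge1.\end{cases}$$

Consequently, for every $0<\epsilon\le c\psi$, a multiple $f$ of $F(\cdot/\gamma)$ has $\|f\|_{s,R^n}\le1$ and takes the prescribed values $\pm\epsilon$ on the support of $P$.

**The testing argument.** We use the method of (Assouad, 83). Suppose that $N\le l$, and take

$$\epsilon=\min\big(c\psi,\sqrt{N/(6l)}\big)\le\frac12 .$$

To any assignment of signs to the $N$ points, good or not, associate outputs $y\in\{-1,1\}$ with conditional means $\pm\epsilon$. Changing one sign changes the law of the sample by a Kullback divergence

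$$\frac lN\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3l\epsilon^2}{N}\le\frac12 . \tag{24}$$

By Pinsker's inequality, the total variation distance is at most $1/2$. When this sign is uniform, any guess of it is wrong with probability at least $1/4$.

Fix good patterns in all clusters but one. If the pattern of the remaining cluster is uniform, the expected fraction of its points at which an algorithm gives the wrong sign is at least $1/4$. Patterns that are not good contribute at most $1/8$. The expected fraction is thus at least $1/8$ under a uniform good pattern.

Now draw uniform good patterns independently in all clusters. The probability of a wrong sign at $x_0$ is at least $1/8$. A wrong sign costs at least $\epsilon^2$ in squared error, and costs $\epsilon$ in excess probability of error. Therefore

$$\min(\mathcal R,\mathcal R_{\rm pr}^2)\ge c\min(\psi^2,N/l). \tag{25}$$

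**Choice of the parameters.** Let $1\le M\le l$, and set $t_0=M$.

If $p\ge1$ and $n\ge2(D+p)$, let $K$ attain the maximum in (13). Take $q=p$ and

$$t_j=\max\left(1,\frac{M}{Kn^{j-1}}\right),\qquad1\le j\le p .$$

Then $k_0\le K$ and $r_1\cdots r_{p-1}r_p^\alpha=\eta_0(M/K)$, so $\psi\ge\omega_0(M)$.

Otherwise take $q=0$. Either $s\le1$ or $n$ is bounded by a constant, and in both cases $\omega_0(M)\le CM^{-s/d}=C\psi$.

Thus (25) is at least $c\min(\omega_0(M)^2,M/l)$ for every $M\le l$.

Let $M_*$ be the least integer such that $\omega_0(M_*)^2\le M_*/l$. Since $\omega_0(1)=1$ and $\omega_0(l)\le1$, we have $2\le M_*\le l$. At $M=M_*-1$, the minimum equals $(M_*-1)/l$, while $\Phi\le2M_*/l$. The minimum is therefore at least $\Phi/4$, and the proof is complete.

## Appendix 3: Proof of Theorem 4.

Use the inputs of Appendix 2 with $q=1$ and

$$K=(l\beta^{d+2})^{d/(2d+2)},\qquad r_1=\min(1,\beta/\gamma),\qquad t_1=r_1^{-d},\qquad t_0=Kt_1 .$$

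The assumptions give $1\le K\le n$ and $\beta\le r_1\le C\beta$. The value of $K$ is chosen so that

$$\beta^2K^{-1-2/d}=\frac{K\beta^{-d}}{l}=l^{-\frac{d+2}{2d+2}}\,\beta^{-\frac{d^2}{2d+2}}\le1 . \tag{26}$$

In particular, $N\asymp K\beta^{-d}$ and $N\le l$.

If $r_1=1$, there is one cluster. Otherwise, different clusters of the support are at distance at least $4\gamma\lambda_1/5>\beta$. In both cases, an algorithm of range $\beta$ uses outputs only from the cluster of $x_0$.

Let $u_0(1),\ldots,u_0(k_0)$ be the frame in $H_0$, which is common to all clusters. For uniform signs $\sigma(1),\ldots,\sigma(k_0)$ and $0<a\le1$, consider the linear regression

$$f(x)=\frac a{\sqrt{k_0}}\sum_{j=1}^{k_0}\sigma(j)\langle u_0(j),x\rangle .$$

It satisfies $\|f\|_{s,R^n}\le1$, and $f(\gamma x(b))=a\gamma r_0k_0^{-1/2}\sigma(b_0)$. Choose $a$ so that the absolute value is

$$\epsilon=\min\big(\gamma r_0k_0^{-1/2},\sqrt{N/(6l)}\big),$$

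and let $y\in\{-1,1\}$ have conditional mean $f(x)$.

Fix a test point $\gamma x(b)$. Changing $\sigma(b_0)$ leaves the law of the inputs unchanged, and affects the outputs at only one point of its cluster. Bound (24) therefore applies to everything that the algorithm may use. Its answer has the wrong sign with probability at least $1/4$.

Averaging over the test point, we find a choice of $\sigma$ with global risk at least $\epsilon^2/4$. Since $r_0\ge\beta K^{-1/d}$ and $k_0\le K$, equality (26) gives (17).
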